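# $\ell_1$ OPTIMIZATION, $m+1$ COLUMNS AT A TIME: A SHORT PROOF OF STOJNIC'S GAUSSIAN THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stojnic found an explicit constant $\beta_S$ such that $\ell_1$ optimization recovers, with overwhelming probability, all non-negative $\beta_Sn$-sparse vectors from $m=\alpha n$ measurements whose null-space has an i.i.d. Gaussian basis. We give a shorter, self-contained proof. A matrix succeeds exactly when all its submatrices with $m+1$ columns do. The null-space of such a submatrix is spanned by one Gaussian vector, and translating that vector bounds the probability of failure by a binomial tail. The argument also gives Stojnic's Gaussian thresholds for signed vectors and for fixed supports. We show by an example that his companion theorem for Bernoulli null-spaces is false as stated.

**Index Terms:** compressed sensing, $\ell_1$-optimization, minimal support

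## 1. INTRODUCTION

The problem considered here is to determine $\mathbf x\in\mathbf R^n$ from
$$A\mathbf x=\mathbf y, \tag{1}$$
where $A$ is $m\times n$, $\mathbf x$ has at most $k$ non-zero entries, and $1\le k\le m<n$. The standard method is to solve
$$\min\|\mathbf z\|_1\quad\text{subject to}\quad A\mathbf z=\mathbf y. \tag{2}$$
When $\mathbf x$ is known to be non-negative, one solves
$$\min\|\mathbf z\|_1\quad\text{subject to}\quad A\mathbf z=\mathbf y,\ \ \mathbf z\ge0. \tag{3}$$
A program *recovers* $\mathbf x$ if $\mathbf x$ is its unique minimizer. *Overwhelming probability* means probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

For random $A$, recovery is possible with $k$ and $m$ both proportional to $n$. This has been proved through restricted isometries [2], through angles of polytopes [3, 4], through Gordon's comparison theorems [5, 6, 7], and through the Rice method [8]. The most elementary derivation of good constants that we know is Stojnic's [1]. It attaches a random polyhedral cone to each support and takes one union bound over supports and another over extreme rays. It then symmetrizes signs and applies a Chernoff bound with two moment generating functions.

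We reprove the main result of [1], its Theorem 3, without fixing a support or constructing a cone. Instead we reduce the problem to the case $n=m+1$, where only one Gaussian vector has to be examined. The proof consists of Theorem 1 and the first part of Section 3.1, and it uses no outside theorem. We do not claim to improve on the thresholds of [4, 7].

The ingredients have precedents. Shrinking a support without changing signs is the classical argument of Carathéodory; see Rockafellar [9]. Kaba et al. [10] showed that the success of (2) is decided by null vectors of minimal support. Such vectors correspond to the extreme rays counted in [1], and our independence argument for a single one of them is taken from there. Frick, Newman and Pegden [11] related the affine dependence of $d+2$ Gaussian points in $\mathbf R^d$ to a one-dimensional Gaussian sample. Translating a Gaussian is a standard form of exponential tilting. Our contribution is the short route to the theorem that these ideas give when the reduction is made first.

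## 2. NULL-SPACE CHARACTERIZATIONS

Call a vector *bad* if it is non-zero, has at most $k$ negative entries, and has entries summing to at most $0$. Let $A_T$ denote the submatrix of $A$ with columns indexed by $T$, and put $s=m+1$.

**Theorem 1 (Non-negative $\mathbf x$)** *For any $m\times n$ matrix $A$ the following are equivalent.*

1. *Program (3) fails to recover some non-negative $k$-sparse $\mathbf x$.*
2. *$A$ has a bad null vector.*
3. *$A_T$ has a bad null vector for some $T$ with $|T|=s$.*

**Proof 1** If $\mathbf z\ne\mathbf x$ is feasible and $\|\mathbf z\|_1\le\|\mathbf x\|_1$, then $\mathbf z-\mathbf x$ is a bad null vector. Conversely, the negative and positive parts of a bad null vector form such a pair $\mathbf x,\mathbf z$. So 1 and 2 are equivalent, and 3 clearly implies 2.

Assume 2, and take a bad null vector $\mathbf w$ whose support $S$ is smallest. If $|S|>m+1$, the $m+1$ equations
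$$A\mathbf u=0,\qquad \sum_{i\in S}\operatorname{sign}(w_i)\,u_i=0$$
have a solution $\mathbf u\neq0$ supported in $S$. Replacing $\mathbf u$ by $-\mathbf u$ if necessary, assume $\sum_i u_i\le0$. The last equation forces $u_iw_i<0$ for some $i$, so we can increase $t$ from $0$ until an entry of $\mathbf w+t\mathbf u$ in $S$ first vanishes. No sign has been reversed, the sum has not increased, and $\|\mathbf w+t\mathbf u\|_1=\|\mathbf w\|_1>0$. This is a bad null vector with smaller support, a contradiction. Hence $|S|\le s$, which gives 3. ■

**Theorem 2 (General $\mathbf x$)** *If (2) fails to recover some $k$-sparse $\mathbf x$, then $A_TD$ has a bad null vector for some $T$ with $|T|=s$ and some $s\times s$ diagonal matrix $D$ of signs.*

**Proof 2** Let $K$ be the support of $\mathbf x$, and let $\mathbf w\ne0$ be a null vector with $\|\mathbf x+\mathbf w\|_1\le\|\mathbf x\|_1$. The triangle inequality gives $\|\mathbf w_{K^c}\|_1\le\|\mathbf w_K\|_1$. Change the signs of columns of $A$ so that $\mathbf w$ becomes non-positive on $K$ and non-negative off $K$. It is then bad, and Theorem 1 applies. ■

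## 3. PROBABILISTIC ANALYSIS

Throughout this section the null-space of $A$ is spanned by the columns of an $n\times(n-m)$ matrix $Z$ with i.i.d. entries. We write $P_f$ for the probability that (3) fails to recover some non-negative $k$-sparse vector.

### 3.1. Gaussian null-space

Let the entries of $Z$ be $\mathcal N(0,1)$, and fix $T$ with $|T|=s$. The null vectors supported in $T$ are the vectors $Z\mathbf v$ that vanish off $T$. This imposes $n-m-1$ equations on $n-m$ unknowns, so almost surely $\mathbf v$ is a multiple of a unit vector determined by the rows of $Z$ outside $T$. The rows inside $T$ are independent of that vector. Hence the null-space of $A_T$ is spanned by a standard Gaussian vector $\mathbf g\in\mathbf R^s$. Since $-\mathbf g$ has the same law, Theorem 1 gives
$$P_f\le2\binom ns P(\mathbf g\text{ is bad}). \tag{4}$$

Fix $\mu\ge0$ and put $q=P(g_1\ge\mu)$. Let $\varphi$ be the density of $\mathbf g$ and $\mathbf 1$ the all-ones vector. A bad $\mathbf w$ has $\sum_i w_i\le0$, so $\|\mathbf w+\mu\mathbf 1\|_2^2\le\|\mathbf w\|_2^2+s\mu^2$. Equivalently, $\varphi(\mathbf w)\le e^{s\mu^2/2}\varphi(\mathbf w+\mu\mathbf 1)$. Integrating over the bad vectors,
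$$P(\mathbf g\text{ is bad})\le e^{s\mu^2/2}P(\mathbf g-\mu\mathbf 1\text{ is bad}).$$
If $\mathbf g-\mu\mathbf 1$ is bad, then at least $s-k$ entries of $\mathbf g$ are at least $\mu$. Therefore
$$\boxed{\,P_f\le2\binom ns e^{s\mu^2/2}\,P\big(\mathrm{Bin}(s,q)\ge s-k\big).\,} \tag{5}$$

To state the threshold, let $h(t)=-t\log t-(1-t)\log(1-t)$ and
$$\xi_S(\alpha,\beta,\mu)=e^{h(\alpha)+\alpha h(\beta/\alpha)+\alpha\mu^2/2}\,q^{\alpha-\beta}. \tag{6}$$
This is exactly the quantity (17) of [1]. Indeed, $H=-h$ there, $\operatorname{erfc}(\mu/\sqrt2)=2q$, and
$$h(\beta)+(1-\beta)h\Big(\frac{1-\alpha}{1-\beta}\Big)=h(\alpha)+\alpha h(\beta/\alpha),$$
both sides being the entropy of $(\beta,\alpha-\beta,1-\alpha)$.

**Theorem 3 (Strong threshold, non-negative $\mathbf x$, Gaussian null-space)** *Let $Z$ have i.i.d. $\mathcal N(0,1)$ entries. For all $1\le k\le m<n$ and $\mu\ge0$,*
$$P_f\le n\,\xi_S(m/n,k/n,\mu)^n. \tag{7}$$
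*Suppose $m/n\to\alpha\in(0,1)$, and let*
$$\beta_S=\sup\{\beta\in(0,\alpha):\ \xi_S(\alpha,\beta,\mu)<1\text{ for some }\mu>0\}.$$
*For each $\beta<\beta_S$, with overwhelming probability, (3) recovers every non-negative vector with at most $\beta n$ non-zero entries.*

**Proof 3** The binomial tail in (5) is at most $\binom sk q^{s-k}$. Also
$$\binom ns\binom sk=\frac{n-m}{s-k}\binom nm\binom mk\le n\,e^{nh(m/n)+mh(k/m)}.$$
Together with $2e^{\mu^2/2}q\le1$, this gives (7). For the last assertion, choose $\beta'>\beta$ and $\mu$ with $\xi_S(\alpha,\beta',\mu)<1$, take $k=\lfloor\beta'n\rfloor$, and use the continuity of $\xi_S$. ■

**The endpoint $\beta=\beta_S$.** The constraint defining $\beta_S$ is strict, and the calculation in [1] covers $\beta<\beta_S$. Inequality (5) also covers $\beta_S$ itself and slightly more. If $k\le(1-q)s$, the largest of the $k+1$ terms of the binomial tail is $\binom sk(1-q)^kq^{s-k}$. So (7) improves to
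$$P_f\le n(k+1)(1-q)^k\,\xi_S(m/n,k/n,\mu)^n. \tag{8}$$

As $\mu\to\infty$, we have $e^{\mu^2/2}q\to0$, which shows $\beta_S>0$. We also have $\xi_S\to\infty$, uniformly for $\beta\in[\beta_S/2,\alpha]$. By compactness, $\xi_S(\alpha,\beta_S,\mu)\le1$ for some $\mu\ge0$. For this $\mu$, the ratio $\rho=\beta_S/\alpha$ is less than $1-q$. Otherwise $e^{h(\rho)}q^{1-\rho}\ge\rho^{-\rho}\ge1$, which would give $\xi_S>1$. Thus (8) applies, and its right side is exponentially small for $k=\lfloor(\beta_S+\varepsilon)n\rfloor$ with $\varepsilon>0$ small enough.

**The other Gaussian thresholds.** These are not needed for Theorem 3, but they follow in the same way. Here $\alpha=m/n$ and $\beta=k/n$.

*Strong threshold, general $\mathbf x$.* Theorem 2 adds a union bound over $2^s$ matrices $D$, and each $D\mathbf g$ is standard Gaussian. So (2) fails for some $k$-sparse vector with probability at most $2n\,\xi_{SG}^n$, where $\xi_{SG}=2^\alpha\xi_S$.

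*Weak threshold, non-negative $\mathbf x$.* Fix the support $K$, with $|K|=k$. Failure gives a bad null vector $\mathbf w$ that is non-negative off $K$. Choose one for which $S=\operatorname{supp}(\mathbf w)\setminus K$ is smallest.

If $|S|+k>s$, there is a $\mathbf u\ne0$ supported in $K\cup S$ with $A\mathbf u=0$, $\sum_{i\in S}u_i=0$ and $\sum_iu_i\le0$. Almost surely $A_K$ is injective, because the $n-k\ge n-m$ rows of $Z$ outside $K$ have rank $n-m$. Hence $\mathbf u_S\neq0$, and moving along $\mathbf u$ as in Proof 1 shrinks $S$, a contradiction.

It therefore suffices to consider the $\binom{n-k}{s-k}$ sets $T\supset K$, and the binomial tail in (5) is replaced by $q^{s-k}$. The failure probability is at most $n\,\xi_W^n$, where $\xi_W=e^{-h(\beta)}\xi_S$.

*Weak threshold, general $\mathbf x$.* Fix the signs on $K$ too; by symmetry, take them positive. Failure gives a null vector $\mathbf w\ne0$ with $\sum_{i\in K}w_i+\|\mathbf w_{K^c}\|_1\le0$. Changing signs of columns off $K$ returns us to the previous case, at the cost of $2^{s-k}$ sign choices on $T\setminus K$. The failure probability is at most $2n\,\xi_{WG}^n$, where $\xi_{WG}=2^{\alpha-\beta}\xi_W$.

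The quantities $\xi_{SG}$, $\xi_W$ and $\xi_{WG}$ coincide with those in [1].

### 3.2. Bernoulli null-space

Now let the entries of $Z$ be independent uniform signs. Theorem 4 of [1] asserts recovery by (3), with overwhelming probability, whenever
$$\xi_S^{bern}=e^{h(\alpha)+\alpha h(\beta/\alpha)+\beta\mu^2/2}\left(\frac{1-\mu/\sqrt2+\mu^2/2}{2}\right)^{\alpha-\beta}<1$$
for some $\mu>0$. The following obstruction shows that this assertion is false as stated.

**Theorem 4 (An upper bound, Bernoulli null-space)** *Let $Z$ have i.i.d. uniform $\pm1$ entries, with $n-m\ge2$, and fix $\beta>1/4$. With overwhelming probability, (3) fails to recover some non-negative vector with at most $\beta n$ non-zero entries.*

**Proof 4** Let $\mathbf w$ be the sum of the first two columns of $Z$. Its entries are independent and equal $-2,0,2$ with probabilities $\frac14,\frac12,\frac14$. By Hoeffding's inequality, with overwhelming probability $\mathbf w$ is non-zero and has at most $\beta n$ entries of each sign. One of $\pm\mathbf w$ is then bad for $k=\lfloor\beta n\rfloor$, and Theorem 1 applies. ■

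At $\alpha=0.99$, $\beta=0.26$, $\mu=1/2$,
$$\log\xi_S^{bern}\approx0.6260+0.0325-0.6954<-0.03,$$
so [1] predicts success where Theorem 4 proves failure. The factor $2^{k-m}$ in equation (20) of [1] presumes that a linear combination of signs is non-negative with probability $1/2$. For the entries of $\mathbf w$ above, that probability is $3/4$. The issue does not arise for Gaussian entries.

## 4. CONCLUSION

Uniform recovery by (3) can be checked on $m+1$ columns at a time. For a Gaussian null-space, one union bound and one translation then give the finite-dimensional inequality (5), which implies the main theorem of [1] with the same constant.
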